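# A Short Convergence Proof for Nonparametric Score Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel score estimators recover the gradient of a log density from samples by regularizing an empirical operator equation. Zhou, Shi and Zhu (2020) obtained convergence rates for these estimators under general spectral regularization. Their proof compares fractional powers of two noncommuting operators, which requires the theory of operator monotone functions and separate arguments for low and high smoothness. We prove the same theorem without this comparison. The residual of every regularizer lies below one explicit Lipschitz function, and it suffices to perturb that function. The resulting deterministic bound covers every smoothness exponent and both norms, and the rates follow from the variance of a sample mean. We also recover the high-probability form of the theorem.

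## 1. Introduction

Many probabilistic models are easy to sample from but have no computable density. Training such a model often requires only its *score* $\nabla\log p$, which can be estimated from samples. Kernel methods for this task include the kernel exponential family estimator (KEF; Sriperumbudur et al., 2017), the Stein gradient estimator (Li & Turner, 2018) and the spectral Stein gradient estimator (SSGE; Shi et al., 2018).

Zhou et al. (2020) identified all three as regularized solutions of one linear equation and proved a convergence theorem for the whole family (their Theorem 4.2). The difficulty in that theorem is a mismatch of operators. Smoothness of the score is expressed by a power $L^r$ of a population operator, whereas the regularizer acts on an empirical operator $\hat L$. The regularizer may be discontinuous, so the usual approach leaves it in place and estimates $L^r-\hat L^r$. For $0<r<1$, however, the function $\sigma^r$ is not Lipschitz at zero, and this is where the extra machinery enters.

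We move in the other direction. We first bound the residual of the regularizer by $\min\{1,(\lambda/\sigma)^r\}$, which is Lipschitz for every $r\ge0$. We then replace $\hat L$ by $L$ inside this bound. Our contributions are as follows:

- We prove the theorem of Zhou et al. (2020) for all of its kernels, regularizers and exponents, in both norms. The proof needs no operator monotonicity, no case distinction at $r=1$ and no exponential tail inequality.
- The same argument gives bounds in expectation with explicit constants.
- We derive the high-probability version from the same deterministic bound. In the RKHS norm, its confidence-dependent restriction on the sample size disappears.

**Notation.** Let $\rho$ have density $p$ on $\mathcal X\subseteq\mathbb R^d$ and score $s=\nabla\log p$, and put $\|f\|_\rho^2=\int\|f(x)\|_2^2\,d\rho$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $\mathcal K:\mathcal X\times\mathcal X\to\mathbb R^{d\times d}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathcal K_x=\mathcal K(\cdot,x)$, so that $\langle f,\mathcal K_xc\rangle=c^{\mathsf T}f(x)$. The standard basis of $\mathbb R^d$ is $(\mathbf e_j)$. The Hilbert–Schmidt norm is given by $\|T\|_{\rm HS}^2=\sum_i\|Tu_i\|^2$ for any orthonormal basis $(u_i)$, and it dominates the operator norm.

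For a compact self-adjoint $T$ and bounded functions $h_1,h_2$, expanding $f$ in eigenvectors of $T$ shows that

$$
|h_1|\le|h_2|\ \text{ on the spectrum of }T\quad\Longrightarrow\quad\|h_1(T)f\|\le\|h_2(T)f\|.\tag{1}
$$

This is all the operator theory we need.

## 2. Background

We recall the estimators and then describe earlier analyses of them. The standing Assumptions A.1–A.5 are listed in Appendix A.

### 2.1. Regularized Score Estimation

For $x\in\mathcal X$, define

$$
T_xf=\mathcal K_xf(x),\qquad \xi_x=\sum_{j=1}^d\partial_{x_j}\mathcal K_x\mathbf e_j .
$$

Let $L$ and $\zeta$ be their means under $\rho$. Let $\hat L$ and $\hat\zeta$ be their averages over the sample $x^1,\dots,x^M$.

The operator $T_x=\sum_j\langle\cdot,\mathcal K_x\mathbf e_j\rangle\mathcal K_x\mathbf e_j$ is positive, and $\|T_x\|_{\rm HS}\le\operatorname{tr}\mathcal K(x,x)\le\kappa^2$ by Assumption A.5. Hence $L$ and $\hat L$ are self-adjoint Hilbert–Schmidt operators with spectra in $[0,\kappa^2]$. Moreover,

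$$
\langle Lf,f\rangle=\|f\|_\rho^2,\qquad Ls=-\zeta.\tag{2}
$$

The first identity is the reproducing property. The second, for $s\in\mathcal H$, is the integration by parts behind score matching (Hyvärinen, 2005), which we verify in Lemma B.1. It motivates the estimator

$$
\hat s_\lambda=-g_\lambda(\hat L)\hat\zeta,\tag{3}
$$

in which $g_\lambda(\sigma)$ approximates $1/\sigma$ in the following sense.

**Definition 2.1** (Bauer et al., 2007). Functions $g_\lambda:[0,\kappa^2]\to\mathbb R$, $0<\lambda\le\kappa^2$, with *residuals* $R_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$, form a *regularizer* if, uniformly in $\sigma$ and $\lambda$,

$$
|g_\lambda(\sigma)|\le B/\lambda,\qquad|\sigma g_\lambda(\sigma)|\le D,\qquad|R_\lambda(\sigma)|\le\gamma .
$$

The *qualification* $\bar r$ is the largest $q$ for which $|R_\lambda(\sigma)|\sigma^q\le\gamma_q\lambda^q$ holds with some constant $\gamma_q$. It is infinite if every $q\ge0$ has this property.

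Zhou et al. write these conditions for $\sigma>0$. At $\sigma=0$, the only condition that is not automatic is $|g_\lambda(0)|\le B/\lambda$. Their examples satisfy it, and their proof uses it to bound the norm of $g_\lambda(\hat L)$. Some such bound is needed, since $g_\lambda(0)$ multiplies the component of $\hat\zeta$ in $\ker\hat L$.

### 2.2. Related Work

**Comparison of powers.** The proof of Zhou et al. (2020) adapts Theorem 10 of Bauer et al. (2007). For $r\le1$ it uses $\|L^r-\hat L^r\|\le c_r\|L-\hat L\|^r$, a consequence of operator monotonicity. For $r>1$ it uses a Lipschitz inequality instead. The ideas of Bauer et al. also underlie Theorem 9 of Sriperumbudur et al. (2017) and the recent abstract treatment by Germain (2026, Theorem 2.4). The finer regression analysis of Blanchard & Mücke (2018) likewise relies on inequalities for operator powers and splits at $r=1$. Weighting the error by a power of $\hat L+\lambda I$ is standard in this literature, and our weight $w$ below is a variant of that device.

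**Lipschitz functions of operators.** Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm. This is classical (see Birman & Solomyak, 2003) and is quoted as Lemma D.5 by Zhou et al. Its proof by eigenvectors is also known (e.g., Rastogi et al., 2019, Proposition D.4), and display (7) below is a one-line form of that proof. Our simplification lies in the choice of function to which the argument is applied.

**Particular regularizers.** The closest precedents for this choice concern specific methods. For Tikhonov regularization, Hämarik et al. (2018, Lemma 1) perturb the powers $-1$, $-3/2$ and $-2$ of a shifted operator by resolvent identities. In principal component analysis, Giulini (2016) gains stability by replacing a spectral projector with a smooth cut-off. Our replacement takes place only in the proof and leaves the estimator unchanged. Mourtada & Rosasco (2022) give an elementary analysis in expectation that is specific to ridge regression.

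## 3. A Common Envelope for Regularizers

This section collects the scalar facts used in the proof. Fix a finite $r\in[0,\bar r]$. We never use the maximality of $\bar r$, so if $\bar r=\infty$ we replace it by $r+1/2$. Define

$$
w(\sigma)=\max\{1,\sigma/\lambda\},\qquad\varphi=w^{-r},\qquad G=\max\{B,D,\gamma,\gamma_{\bar r}\}.
$$

Reading Definition 2.1 separately on $\sigma\le\lambda$ and $\sigma>\lambda$ gives $w|g_\lambda|\le G/\lambda$ and $w^{\bar r}|R_\lambda|\le G$. Since $w\ge1$, it follows that

$$
w^a|g_\lambda|\le G/\lambda,\qquad w^a|R_\lambda|\le G\varphi\qquad\text{for }a\in\{0,\tfrac12\}\text{ with }r+a\le\bar r.\tag{4}
$$

We call $\varphi$ the *envelope*. It equals $1$ on $[0,\lambda]$. Beyond $\lambda$ it equals $(\lambda/\sigma)^r$, whose derivative has absolute value at most $r/\lambda$. Therefore, for all $\sigma,\tau\ge0$,

$$
\sigma^r\varphi(\sigma)\le\lambda^r,\qquad|\varphi(\sigma)-\varphi(\tau)|\le\frac r\lambda|\sigma-\tau|.\tag{5}
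$$

**Example 3.1** (Spectral cut-off). The residual used by SSGE is the indicator of $[0,\lambda)$. An arbitrarily small change of the operator can change this projection by $1$ in norm. The envelope dominates the indicator and has no jump. By (5), its bias on a function $L^rf_0$ is still at most $\lambda^r\|f_0\|$.

## 4. Theoretical Properties

We now state the convergence theorem. Its complete proof is in Appendix A.

**Theorem 4.1** (Zhou et al., 2020, Theorem 4.2). *Let Assumptions A.1–A.5 hold, let the sample be i.i.d. from $\rho$, and let $g_\lambda$ have qualification $\bar r$. If $s=L^rf_0$ with $f_0\in\mathcal H$ and $r\in[0,\bar r]$, then the choice $\lambda=M^{-1/(2r+2)}$ gives*

$$
\|\hat s_\lambda-s\|=O_p\big(M^{-\frac r{2r+2}}\big).
$$

*If also $r\le\bar r-1/2$, then*

$$
\|\hat s_\lambda-s\|_\rho=O_p\big(M^{-\frac{r+1/2}{2r+2}}\big).
$$

*Proof outline.* By (4), the error is at most a sampling term of order $M^{-1/2}/\lambda$ plus $G\|\varphi(\hat L)s\|$. By (5), replacing $\hat L$ with $L$ costs another term of the same order, and $\|\varphi(L)s\|\le\lambda^r\|f_0\|$. For $r\le\bar r-1/2$, the same bound controls the error weighted by $w(\hat L)^{1/2}$, which gives the extra factor $\sqrt\lambda$ in the $\rho$-norm.

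**Remark 4.2** (Comparison). Table 1 lists the ingredients of the two proofs. The first three rows are the structural savings, and they apply equally to the high-probability version (Theorem A.2). A tail inequality is needed only for that version.

*Table 1. Ingredients of the two proofs of Theorem 4.1.*

| Step | Zhou et al. (2020) | This paper |
|---|---|---|
| Bias, $r\le1$ | Cited perturbation theorem for operator monotone functions, on an event where $\hat L$ is within $\lambda$ of $L$ | Display (7), for every sample |
| Bias, $r>1$ | Separate argument from a cited Lipschitz inequality | The same display |
| $\rho$-norm | A second pass with $\sqrt L$ inserted, left to the reader | Display (8) |
| Sampling error | Two cited Hilbert-space tail inequalities | Variance of a mean |

**Remark 4.3** (Weaker hypotheses). For Theorem 4.1, Assumption A.4 can be weakened to $\mathbb E\|\xi_x\|^2<\infty$. The deterministic bound (Theorem A.1) also extends to $s=h(L)f_0$, where $h\ge0$ is nondecreasing and $h(\sigma)/\sigma^r$ is nonincreasing. In that case $h\varphi\le h(\lambda)$, so the proof applies with $h(\lambda)$ in place of $\lambda^r$.

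## 5. Conclusion

The convergence rates of nonparametric score estimators follow from scalar inequalities for one envelope function, an expansion in eigenvectors and a variance computation. Perturbing the envelope in place of the source function removes the need for operator monotonicity and treats all exponents together. The same estimate serves both norms, in expectation and with high probability.

---

Appendix A states the assumptions and proves Theorem 4.1 and its high-probability version. Appendix B proves two standard facts for completeness: the integration by parts in (2), and a tail bound used only in Theorem A.2.

## A. Error Bounds

The following hypotheses are Assumptions B.1–B.5 of Zhou et al. (2020). Put $\psi(t)=e^t-1-t$.

**Assumption A.1.** The set $\mathcal X$ is open and nonempty, and its boundary is piecewise $C^1$.

**Assumption A.2.** The functions $p$, $\log p$ and $\mathcal K$ are $C^1$. Both $p$ and $\mathcal K$, together with their first derivatives, extend continuously to the closures of their domains.

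**Assumption A.3.** For all $i,j$, the product $\mathcal K(x,x)_{ij}\,p(x)$ vanishes on $\partial\mathcal X$, and $|\mathcal K(x,x)_{ij}|^{1/2}p(x)=o(\|x\|_2^{1-d})$ at infinity.

**Assumption A.4.** The random variable $\xi_x$ takes values in $\mathcal H$ and has mean $\zeta$, and $\mathbb E\,\psi(\|\xi_x-\zeta\|/K)\le\Sigma^2/(2K^2)$ for some constants $K,\Sigma>0$.

**Assumption A.5.** For some $\kappa>0$, we have $\operatorname{tr}\mathcal K(x,x)\le\kappa^2$ on $\mathcal X$.

Continuity of $\mathcal K$ makes $\mathcal H$ separable. Throughout, $0<\lambda\le\kappa^2$, so that $g_\lambda$ is defined. We begin with a bound that holds for every sample.

**Theorem A.1.** *Let Assumptions A.1–A.5 hold, and let $s=L^rf_0$ with $f_0\in\mathcal H$ and $r\in[0,\bar r]$. For arbitrary $x^1,\dots,x^M\in\mathcal X$, set*

$$
\alpha=\|\hat\zeta-\zeta\|,\qquad\varepsilon=\|\hat L-L\|_{\rm HS},\qquad\Delta=G\Big(\lambda^r\|f_0\|+\frac{\alpha+(r+1)\varepsilon\|s\|}{\lambda}\Big).
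$$

*Then $\|\hat s_\lambda-s\|\le\Delta$. If $r\le\bar r-1/2$, then also $\|\hat s_\lambda-s\|_\rho\le\sqrt{\lambda+\varepsilon}\,\Delta$.*

*Proof.* By (3), the error is

$$
v:=\hat s_\lambda-s=-g_\lambda(\hat L)(\hat\zeta+\hat Ls)-R_\lambda(\hat L)s .
$$

By (2), $\hat\zeta+\hat Ls=(\hat\zeta-\zeta)+(\hat L-L)s$. Let $a\in\{0,\frac12\}$ satisfy $r+a\le\bar r$. Then (4) and (1) give

$$
\|w(\hat L)^av\|\le G\Big(\frac{\alpha+\varepsilon\|s\|}\lambda+\|\varphi(\hat L)s\|\Big).\tag{6}
$$

Choose an orthonormal basis $(u_i)$ of $\mathcal H$ with $\hat Lu_i=\sigma_iu_i$. The Lipschitz bound in (5), together with (1) for the operator $L$, yields

$$
\|(\varphi(L)-\varphi(\hat L))u_i\|=\|(\varphi(L)-\varphi(\sigma_i)I)u_i\|\le\frac r\lambda\|(L-\sigma_iI)u_i\|=\frac r\lambda\|(L-\hat L)u_i\|.\tag{7}
$$

Squaring and summing gives $\|\varphi(L)-\varphi(\hat L)\|_{\rm HS}\le r\varepsilon/\lambda$. By the first bound in (5),

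$$
\|\varphi(\hat L)s\|\le\|\varphi(L)L^rf_0\|+\frac{r\varepsilon}\lambda\|s\|\le\lambda^r\|f_0\|+\frac{r\varepsilon}\lambda\|s\|.
$$

Thus the right side of (6) is at most $\Delta$. Taking $a=0$ proves the first claim. For the second, take $a=\frac12$ and use $\sigma+\varepsilon\le(\lambda+\varepsilon)w(\sigma)$:

$$
\|v\|_\rho^2=\langle Lv,v\rangle\le\langle(\hat L+\varepsilon I)v,v\rangle\le(\lambda+\varepsilon)\|w(\hat L)^{1/2}v\|^2\le(\lambda+\varepsilon)\Delta^2.\tag{8}
$$

This completes the proof. ∎

*Proof of Theorem 4.1.* The differences $\hat\zeta-\zeta$ and $\hat L-L$ are averages of $M$ independent centered vectors in Hilbert spaces, so the cross terms in their expected squared norms vanish. Assumption A.4 with $\psi(t)\ge t^2/2$, and the bound $\|T_x\|_{\rm HS}\le\kappa^2$, therefore give

$$
\mathbb E\alpha^2\le\Sigma^2/M,\qquad\mathbb E\varepsilon^2\le\kappa^4/M.
$$

Our choice of $\lambda$ satisfies $M^{-1/2}=\lambda^{r+1}\le\lambda$. Hence $\mathbb E(\lambda+\varepsilon)\le(1+\kappa^2)\lambda$ and $(\mathbb E\Delta^2)^{1/2}\le C\lambda^r$, where

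$$
C=G\big(\|f_0\|+\Sigma+(r+1)\kappa^2\|s\|\big).
$$

By Theorem A.1 and the Cauchy–Schwarz inequality,

$$
\mathbb E\|\hat s_\lambda-s\|\le C\lambda^r,\qquad\mathbb E\|\hat s_\lambda-s\|_\rho\le C\sqrt{1+\kappa^2}\;\lambda^{r+1/2}
$$

in the respective ranges of $r$. Markov's inequality gives both rates. ∎

Zhou et al. also state a non-asymptotic version (their Theorem B.1). We recover it with the same dependence on $M$ and $\delta$ and with explicit constants. Their condition on the sample size is needed only for the $\rho$-norm.

**Theorem A.2.** *In the setting of Theorem 4.1, let $0<\delta<1$, and set*

$$
\ell=\log(4/\delta),\qquad C'=G\big(\|f_0\|+2\max\{K,\Sigma\}+4(r+1)\kappa^2\|s\|\big).
$$

*With probability at least $1-\delta$,*

$$
\|\hat s_\lambda-s\|\le C'M^{-\frac r{2r+2}}\,\ell .
$$

*If $r\le\bar r-1/2$ and $M^{r/(2r+2)}\ge2\sqrt2\,\kappa^2\ell$, then on the same event*

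$$
\|\hat s_\lambda-s\|_\rho\le2C'M^{-\frac{2r+1}{4r+4}}\,\ell .
$$

*Proof.* Lemma B.2 applies to $\xi_x-\zeta$ by Assumption A.4. The variable $\|T_x-L\|_{\rm HS}$ is at most $2\kappa^2$ and has second moment at most $\kappa^4$. Since $\psi(t)\le t^2$ on $[0,1]$, the lemma also applies to $T_x-L$, with both of its constants equal to $2\kappa^2$. So with probability at least $1-\delta$,

$$
\alpha\le2\max\{K,\Sigma\}\,\ell\lambda^{r+1},\qquad\varepsilon\le4\kappa^2\ell\lambda^{r+1}.
$$

As $\ell\ge1$, we have $\Delta\le C'\lambda^r\ell$ on this event. The additional condition on $M$ gives $\varepsilon\le\sqrt2\,\lambda$, and so $\sqrt{\lambda+\varepsilon}\le2\sqrt\lambda$. Both claims now follow from Theorem A.1. ∎

## B. Technical Results

**Lemma B.1** (Integration by parts). *If Assumptions A.1–A.5 hold and $s\in\mathcal H$, then $Ls=-\zeta$.*

*Proof.* The functions $f=\mathcal K_yc$ span a dense subspace of $\mathcal H$, so it suffices to test against them. For such $f$, we have $\langle\xi_x,f\rangle=c^{\mathsf T}\xi_x(y)=\operatorname{div}f(x)$ and $\langle T_xs,f\rangle=s(x)^{\mathsf T}f(x)$. Both are $\rho$-integrable, and

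$$
\langle\zeta+Ls,f\rangle=\int_{\mathcal X}\operatorname{div}(pf)\,dx .
$$

Since $|f_j(x)|\le\|f\|\,\mathcal K(x,x)_{jj}^{1/2}$, Assumption A.3 shows that $pf$ vanishes on $\partial\mathcal X$ and is $o(\|x\|_2^{1-d})$ at infinity. By Assumption A.2, its derivative is bounded on bounded subsets of $\mathcal X$. Its extension by zero is therefore locally Lipschitz on $\mathbb R^d$, with derivative zero almost everywhere outside $\mathcal X$. By the divergence theorem, the integral is the limit of the flux through the sphere of radius $t$ as $t\to\infty$. This flux is $O(t^{d-1})\,o(t^{1-d})$, which tends to zero. ∎

The next lemma is a form of the inequality of Pinelis & Sakhanenko (1986). We prove it by their hyperbolic cosine method (see also Pinelis, 1994).

**Lemma B.2.** *Let $Z_1,\dots,Z_M$ be i.i.d. centered vectors in a separable real Hilbert space, with $\mathbb E\psi(\|Z_1\|/K)\le\Sigma^2/(2K^2)$. For $0<\delta<1$, with probability at least $1-\delta/2$,*

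$$
\Big\|\frac1M\sum_{m=1}^MZ_m\Big\|\le\frac{2\max\{K,\Sigma\}}{\sqrt M}\log\frac4\delta .
$$

*Proof.* Let $y,z$ have norms $a,b$, and write $\langle y,z\rangle=tab$ with $|t|\le1$. The power series of $u\mapsto\cosh\sqrt u$ shows that this function is convex on $[0,\infty)$. Since $\|y+z\|^2=\frac{1+t}2(a+b)^2+\frac{1-t}2(a-b)^2$, we get

$$
\cosh\|y+z\|\le\cosh a\cosh b+t\sinh a\sinh b\le(1+\psi(b))\cosh a+\frac{\sinh a}a\langle y,z\rangle .
$$

The second step uses $t\sinh a\,(\sinh b-b)\le\cosh a\,(\sinh b-b)$, and the last term is read as zero when $a=0$.

Put $\theta=(\max\{K,\Sigma\}\sqrt M)^{-1}$. Since $\psi(cu)\le c^2\psi(u)$ for $c\in[0,1]$ and $u\ge0$, we have $\mathbb E\psi(\theta\|Z_m\|)\le\theta^2\Sigma^2/2\le1/(2M)$. Apply the display with $y=\theta(Z_1+\dots+Z_{m-1})$ and $z=\theta Z_m$. By independence, its last term has mean zero, so induction on $m$ gives

$$
\mathbb E\cosh\Big\|\theta\sum_{m=1}^MZ_m\Big\|\le\Big(1+\frac1{2M}\Big)^M\le\sqrt e .
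$$

By Markov's inequality, $\theta\|\sum_mZ_m\|$ exceeds $2\log(4/\delta)$ with probability at most $2\sqrt e\,(\delta/4)^2\le\delta/2$. ∎
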